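\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\sumv}{sum}

\title{\bf Minimizing subsidies for envy-freeness:\\ nearly tight conditional bounds on running time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envy among agents who share indivisible goods can be removed by paying subsidies, but finding the allocation that needs the least money is NP-hard. For a constant number $n$ of agents with additive valuations over $m$ goods, Caragiannis and Ioannidis approximate the minimum in time $O((m/\epsilon)^{n^2+2})$. Their additive error is $\epsilon$ times the largest value that an agent has for the set of all goods. We ask how much faster this can be done.

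On the positive side, we obtain the same guarantee, for any $n$ and any $\epsilon\leq n$, in time $(n+1/\epsilon)^{O(n^2/(1+\epsilon))}$ times a polynomial in the input size. Our main results are negative. First, the exponent of $m/\epsilon$ cannot be lowered to $o(n^2)$, even at the price of an arbitrary factor depending on $n$, unless $k$-cliques in $\nu$-vertex graphs can be detected in time $f(k)\nu^{o(k)}$. Second, under the Satisfiability Hypothesis (also known as Weak ETH), achieving $\epsilon=n^\beta$ takes time $2^{n^{2-\beta-o(1)}}$ for every fixed $\beta\in[0,1)$. Our algorithm matches this up to the $o(1)$ term. Under the same hypothesis, the largest number of agents for which a fixed $\epsilon$ is attainable in polynomial time is $(\log m)^{1/2\pm o(1)}$.
\end{abstract}

\section{Introduction}
A division of goods is {\em envy-free} when nobody would rather have somebody else's share. If the goods are indivisible, such a division may not exist. A remedy is to let a third party add money to the shares \citep{HS19,BDN20}. The amount needed depends on how the goods are allocated, and the payer would like to choose the cheapest allocation.

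\citet{CI21} call this optimization problem SMEF (Subsidy Minimization for Envy-Freeness). Since it is NP-hard to tell whether the optimum $\chi$ is zero, they study additive approximations. Let $\max v$ be the largest value that an agent has for the set of all items. We say that an algorithm has {\em error} $\epsilon$ if its allocation needs subsidies of at most $\chi+\epsilon\max v$. For $n$ agents with additive valuations over $m$ items, they observe that error $n-1$ is trivial. They also give a dynamic program which, for constant $n$, has error $\epsilon$ and running time $O((m/\epsilon)^{n^2+2})$. When $n$ is unrestricted, they prove that small error is NP-hard to achieve.

The exponent is quadratic because the dynamic program records the value of every agent for every bundle. This may look wasteful, since the objective is a single number and is only needed approximately. Is the quadratic exponent necessary? Does it remain so if we settle for $\epsilon=1$, or for $\epsilon=\sqrt n$? And how many agents can be handled in polynomial time? We answer these questions, for non-negative additive valuations, under two complexity assumptions that are stated in Section~\ref{sec:prelim}.

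On the positive side, we achieve any error $\epsilon\leq n$ in time $(n+1/\epsilon)^{O(n^2/(1+\epsilon))}$, up to a polynomial factor (Theorem~\ref{thm:alg}). The main tool is a stability lemma. It shows that inaccuracies in the values of nearly worthless bundles do not accumulate along chains of envy, so these values need not be recorded separately.

On the negative side, we show that the envy relations among $n$ agents can simulate $\Omega(n^2)$ variables of a hard problem. This has three consequences.
\begin{itemize}
\item No algorithm has error $\epsilon$ and running time $f(n)(m/\epsilon)^{o(n^2)}$, for any function $f$, unless $k$-cliques can be detected with exponent $o(k)$ (Theorem~\ref{thm:clique}). Under this assumption, the exponent of \citet{CI21} is optimal up to a constant factor.
\item Under the Satisfiability Hypothesis, every constant error, however large, needs time $2^{n^{2-o(1)}}$. More generally, for fixed $\beta\in[0,1)$, the optimal running time for error $n^\beta$ is $2^{n^{2-\beta\pm o(1)}}$, up to a polynomial factor (Theorems~\ref{thm:alg} and~\ref{thm:sat}).
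\item Every constant error is attainable in polynomial time with $O(\sqrt{\log m/\log\log m})$ agents. Under the Satisfiability Hypothesis, none is attainable in polynomial time with $(\log m)^{1/2+\zeta}$ agents, for any fixed $\zeta>0$ (Corollary~\ref{cor:threshold}).
\end{itemize}

\subsection{Related work}
\citet{HS19} introduced the model. Much of the later work bounds the subsidies needed in the worst case. When item values are at most $1$, one unit per agent suffices \citep{BDN20}, and \citet{LMS26} extend this to mixtures of goods and chores. \citet{DLWZ26} study the complexity of minimizing subsidies in house allocation.

Dynamic programs for a fixed number of agents are common in fair division; see, e.g., \citet{AHMS23}. The closest lower bounds that we know of come from bin packing. \citet{BBN16} use the hardness result of \citet{JKMS13} to show that envy-free efficient allocation with unary values is W[1]-hard in the number of agents. \citet{BDW26} give a reduction from 3SAT that yields an exponent linear in the number of bins, and they apply it to that allocation problem. Our exponent is quadratic in the number of agents, and our second lower bound also tolerates large additive errors.

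The bound of \citet{BDW26} assumes the Exponential Time Hypothesis (ETH), which has since been refuted; see \citet{MIT26}. We do not use ETH or any of its strengthenings.

Several ingredients of our reductions have appeared before. \citet{CI21} use a special item to force an agent to collect many other items. \citet{BDW26} transmit a truth value by a pair of items, and they avoid interference between such pairs by a greedy assignment. Testing the equality of many numbers through convexity goes back to \citet{B46}, and \citet{ALW14} use it in reductions from clique problems.

\subsection{Roadmap}
Section~\ref{sec:prelim} fixes the notation and the assumptions. Section~\ref{sec:alg} contains the algorithm, and Section~\ref{sec:hard} contains the lower bounds. Section~\ref{sec:open} lists further consequences and open questions.

\section{Preliminaries}\label{sec:prelim}
An instance $I$, of encoding length $|I|$, has $n\geq2$ agents and a set $M$ of $m$ items. Agent $i$ has a rational value $v_i(g)\geq0$ for item $g$, and value $v_i(S)=\sum_{g\in S}v_i(g)$ for a bundle $S$. We write $\max v=\max_i v_i(M)$ and $\sumv v=\sum_i v_i(M)$. An {\em allocation} $X=(X_1,\dots,X_n)$ is a partition of $M$ into possibly empty bundles.

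A payment vector $\pi\geq0$ makes $X$ envy-free if
\[v_i(X_i)+\pi_i\geq v_i(X_j)+\pi_j\qquad\text{for all agents }i,j.\]
If such a vector exists, $X$ is {\em envy-freeable}, and $\Sub(X)$ denotes the least possible value of $\sum_i\pi_i$. If $\pi=0$ works, $X$ is {\em envy-free}. The optimum $\chi$ of SMEF is the minimum of $\Sub(X)$ over all envy-freeable allocations. The {\em envy graph} of $X$ is the complete directed graph on the agents in which edge $(i,j)$ has weight $v_i(X_j)-v_i(X_i)$.

\begin{theorem}[\citealp{HS19}]\label{thm:hs}
An allocation is envy-freeable if and only if no reassignment of its bundles increases $\sum_i v_i(X_i)$. In that case, the cheapest payment vector pays each agent the maximum weight of a (possibly empty) simple path that starts at her node in the envy graph. It can be computed in polynomial time.
\end{theorem}

In particular, any allocation can be made envy-freeable in polynomial time, by reassigning its bundles according to a maximum-weight matching. An algorithm has {\em error} $\epsilon$ if it returns an envy-freeable $X$ with $\Sub(X)\leq\chi+\epsilon\max v$. As error $n-1$ is trivial, we may assume that $\epsilon\leq n$. All algorithms are deterministic.

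Each of our lower bounds uses one of the following assumptions.
\begin{itemize}
\item {\em The clique assumption.} There is no function $f$ for which the existence of a $k$-clique in a graph with $\nu$ vertices can be decided in time $f(k)\nu^{o(k)}$. This was originally derived from ETH \citep{CHKX06}; here it is an assumption in its own right.
\item {\em The Satisfiability Hypothesis (SH).} There is no $\zeta>0$ for which 3SAT on formulas with $s$ clauses can be decided in time $2^{O(s^{1-\zeta})}$. The hypothesis is due to \citet{SH90}, and it is equivalent to Weak ETH \citep{MIT26}.
\end{itemize}

\section{A faster approximation algorithm}\label{sec:alg}
The algorithm looks for an allocation whose table of values $v_i(A_j)$ resembles that of an optimal allocation. It does not record all $n^2$ entries. Instead, it guesses a division of the table into few segments, each consisting either of a single entry or of entries with a small total, and it records one sum per segment. Large items are then placed by dynamic programming and small items by linear programming. This last step follows a standard approach in scheduling; see \citet{LST90}.

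We first explain why such coarse information suffices. \citet{CI21} show that the subsidies change little when all entries of the table change little. The next lemma allows much larger changes in the small entries.

\begin{lemma}\label{lem:stable}
Let $\eta,\gamma\geq0$, let $O$ be an envy-freeable allocation, and let $A$ be any allocation. Suppose that every pair $(i,j)$ satisfies
\[|v_i(A_j)-v_i(O_j)|\leq\gamma\qquad\text{or}\qquad \max\{v_i(A_j),v_i(O_j)\}\leq\eta.\]
Then every envy-freeable reassignment $A'$ of the bundles of $A$ has $\Sub(A')\leq\Sub(O)+2n\eta+2n^2\gamma$.
\end{lemma}

\begin{proof}
Let $\pi$ be the cheapest payment vector for $O$. In the cheapest payment vector for $A'$, let $\pi'_j$ be the payment that accompanies bundle $A_j$. Define
\[u_i=\max_j\{v_i(O_j)+\pi_j\}=v_i(O_i)+\pi_i,\qquad u'_i=\max_j\{v_i(A_j)+\pi'_j\}.\]
Since values are non-negative, $u_i\geq\max\pi$ and $u'_i\geq\max\pi'$. Put
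\[\phi_j=\pi'_j-\pi_j,\qquad y_i=u'_i-u_i,\qquad \mu=\max\pi'-\max\pi.\]
It suffices to show that $\phi_{i_0}\leq2\eta+2n\gamma$ for every index $i_0$.

Form a directed graph on $\{1,\dots,n\}$ with an arc $i\to j$ whenever $u'_i=v_i(A_j)+\pi'_j$. The first claim is a familiar property of extreme prices in assignment markets \citep{DGS86}.

\begin{claim}\label{cl:path}
Some node $j$ with $\pi'_j=0$ is reachable from $i_0$.
\end{claim}
\begin{proof}
Let $S$ be the set of nodes reachable from $i_0$, including $i_0$. If agent $i$ receives $A_j$ in $A'$, then $i\to j$ is an arc. No arc leaves $S$. Hence the agents in $S$ receive exactly the bundles indexed by $S$. Moreover, with payments included, each of them strictly prefers her bundle to every bundle indexed outside $S$. If $\pi'_j>0$ for all $j\in S$, we could lower these payments by the same small amount without creating envy. This contradicts the minimality of $\pi'$.
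\end{proof}

By Claim~\ref{cl:path}, there is a simple path $i_0\to\dots\to i_r$ with $\phi_{i_r}\leq0$. Consider the sequence
\[\phi_{i_0},\ y_{i_0},\ \phi_{i_1},\ y_{i_1},\ \dots,\ y_{i_{r-1}},\ \phi_{i_r}.\]
It has fewer than $2n$ steps. Call a step {\em steep} if it decreases the value by more than $\gamma$.

\begin{claim}\label{cl:steep}
A steep step starts at a value of at most $\mu+\eta$ and ends at a value of at least $\mu-\eta$.
\end{claim}
\begin{proof}
Consider a step from $\phi_i$ to $y_i$. As $u'_i\geq v_i(A_i)+\pi'_i$, we have $\phi_i-y_i\leq v_i(O_i)-v_i(A_i)$. If the step is steep, the hypothesis of the lemma gives $v_i(O_i)\leq\eta$, and so
\[\max\pi\leq u_i\leq\pi_i+\eta\leq\max\pi+\eta.\]
Hence $\phi_i\leq\max\pi'-(\max\pi-\eta)=\mu+\eta$ and $y_i\geq\max\pi'-(\max\pi+\eta)=\mu-\eta$.

Now consider a step from $y_i$ to $\phi_j$, where $i\to j$ is an arc. As $u_i\geq v_i(O_j)+\pi_j$, we have $y_i-\phi_j\leq v_i(A_j)-v_i(O_j)$. If the step is steep, then $v_i(A_j)\leq\eta$, and so
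\[\max\pi'\leq u'_i\leq\pi'_j+\eta\leq\max\pi'+\eta.\]
Hence $y_i\leq\max\pi'+\eta-\max\pi=\mu+\eta$ and $\phi_j\geq\max\pi'-\eta-\max\pi=\mu-\eta$.
\end{proof}

By Claim~\ref{cl:steep}, the sequence drops by at most $2\eta$ from the start of the first steep step to the end of the last one, if there are any. Each remaining step decreases it by at most $\gamma$. Therefore $\phi_{i_0}\leq\phi_{i_r}+2\eta+2n\gamma\leq2\eta+2n\gamma$.
\end{proof}

We turn to the details of the algorithm. The case $\sumv v=0$ is trivial, so we scale the values to get $\sumv v=n$. We may also round $\epsilon$ down to a power of two. Set
\[\eta=\frac{\epsilon}{4n},\qquad \gamma=\frac{\epsilon}{4n^2},\qquad \theta=\frac{\gamma}{4n^2},\qquad \delta=\frac{\gamma\theta}{4n},\qquad h=\min\left\{n^2,\ 1+\left\lfloor\frac{16n^2}{\epsilon}\right\rfloor\right\}.\]
List the $n^2$ pairs $(i,j)$ lexicographically. A {\em segmentation} divides this list into segments of consecutive pairs. The {\em load} of segment $J$ under a possibly partial allocation $X$ is $\sum_{(i,j)\in J}v_i(X_j)$. Giving item $g$ to agent $j$ contributes $a_J(g,j)=\sum_{i:(i,j)\in J}v_i(g)$ to this load. An item $g$ is {\em large} if $\sum_iv_i(g)>\theta$, and {\em small} otherwise. There are at most $n/\theta$ large items.

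For every segmentation with at most $h$ segments, the algorithm does the following.
\begin{enumerate}
\item It rounds the contributions of the large items down to multiples of $\delta$. It processes these items one at a time, keeping one partial allocation for each attainable vector of rounded loads.
\item For every vector $(\tau_J)$ of multiples of $\delta$ in $[0,n]$, it considers the following system, in which $g$ ranges over the small items:
\[x_{gj}\geq0,\qquad \sum_jx_{gj}=1\ \text{ for all }g,\qquad \tau_J\leq\sum_{g,j}a_J(g,j)x_{gj}\leq\tau_J+\delta\ \text{ for all }J.\]
If the system is feasible, it computes a vertex. It gives $g$ to $j$ when $x_{gj}=1$, and it allocates the other small items arbitrarily.
\item It combines each allocation of the large items from Step 1 with each allocation of the small items from Step 2. It reassigns the bundles so that the result is envy-freeable, and it computes the subsidies.
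\end{enumerate}
The output is the cheapest allocation found.

\begin{lemma}\label{lem:guarantee}
The output needs subsidies of at most $\chi+\epsilon$.
\end{lemma}
\begin{proof}
Let $O$ be optimal. Start from singleton segments, and repeatedly merge two adjacent segments whose combined load under $O$ is at most $\eta/2$. At the end, every two adjacent segments have combined load above $\eta/2$. These combined loads add up to at most $2n$. So there are at most $1+4n/\eta$ segments, and hence at most $h$. Consider the iteration that uses this segmentation.

Step 1 keeps an allocation of the large items whose rounded loads equal those of the large items in $O$. Rounding lowers each load by at most $(n/\theta)\delta=\gamma/4$. Thus the true loads differ by at most $\gamma/4$.

In Step 2, obtain $\tau$ by rounding down the loads of the small items in $O$. The system is then feasible. If there are $m'$ small items, a vertex has at most $m'+h$ positive coordinates, so at most $h$ items are split. Allocating them arbitrarily changes each load by at most $h\theta\leq\gamma/4$. The resulting loads are within $\delta+\gamma/4\leq\gamma/2$ of those of the small items in $O$.

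Hence Step 3 examines an allocation $A$ whose loads are all within $\gamma$ of those of $O$. A pair that forms a singleton segment satisfies the first condition of Lemma~\ref{lem:stable}. Every other pair satisfies the second, because its segment has load at most $\eta/2+\gamma\leq\eta$ under both allocations. The lemma bounds the subsidies by $\chi+2n\eta+2n^2\gamma=\chi+\epsilon$.
\end{proof}

There are at most $n^{2h}$ segmentations. For each of them, Steps 1 and 2 each produce at most $(1+n/\delta)^h$ allocations, where $n/\delta=256n^8/\epsilon^2$. Every table entry, linear program and combination takes polynomial time. Finally, $h=O(n^2/(1+\epsilon))$. Undoing the scaling gives the following statement.

\begin{theorem}\label{thm:alg}
Given an instance $I$ with non-negative additive valuations and $0<\epsilon\leq n$, the algorithm runs in time $(n+1/\epsilon)^{O(n^2/(1+\epsilon))}|I|^{O(1)}$. It returns an envy-freeable allocation $X$ with
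\[\Sub(X)\leq\chi+\frac{\epsilon}{n}\sumv v\leq\chi+\epsilon\max v.\]
\end{theorem}

\section{Hardness of faster approximation}\label{sec:hard}
We now prove our main results. The first concerns few agents and small error. The second concerns constant or growing error.

\begin{theorem}\label{thm:clique}
Under the clique assumption, there is no function $f$ and no algorithm for SMEF that, given $\epsilon\in(0,1]$, achieves error $\epsilon$ in time $f(n)(m/\epsilon)^{o(n^2)}|I|^{O(1)}$.
\end{theorem}

\begin{theorem}\label{thm:sat}
Fix $\beta\in[0,1)$ and $\kappa,\zeta>0$. Under SH, no algorithm for SMEF achieves error $\kappa n^\beta$ in time $2^{O(n^{2-\beta-\zeta})}|I|^{O(1)}$.
\end{theorem}

Both proofs go through the same intermediate problem. A {\em grid system} with positive integer parameters $(p,R,B,L)$ has a set $G$ of {\em tokens} and $R$ {\em blocks}. Each block is a $p\times p$ array of {\em cells} with its own rows and columns, so there are $pR$ rows and $pR$ columns in total. Each cell $z$ has
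\begin{itemize}
\item a set $F_z\subseteq G$ and weights $w_z:F_z\to\{0,\dots,B\}$,
\item a size $d_z\in\{0,\dots,|F_z|\}$ and a target $t_z\in\{0,\dots,Bd_z\}$.
\end{itemize}
An {\em empty} cell has $F_z=\emptyset$ and $d_z=t_z=0$. For a row $i$, let $F_i$ be the union of the sets of its cells. Define $F_j$ likewise for a column $j$. We require three properties.
\begin{itemize}
\item[(G1)] Different cells of the same block have disjoint sets.
\item[(G2)] The sizes add up to the number of tokens: $\sum_zd_z=|G|$.
\item[(G3)] $|F_i\cap F_j|\leq L$ for every row $i$ and every column $j$, whether or not they lie in the same block.
\end{itemize}
A {\em solution} is a partition of $G$ into sets $S_z\subseteq F_z$ with $|S_z|=d_z$ and $w_z(S_z)=t_z$ for every cell $z$.

If row $i$ and column $j$ meet in cell $z$, then $F_i\cap F_j=F_z$ by (G1). Thus $|F_z|\leq L$, and the sets $F_i$ and $F_j$ have at most $pL$ tokens each.

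The next lemma enforces the $p^2$ targets of a block with only $O(p)$ agents.

\begin{lemma}\label{lem:grid}
Given a grid system and an integer $n\geq6pR+2$, one can construct, in time polynomial in $n$ and the size of the system, an instance with $n$ agents, $|G|+3pR+1$ items, integer values, and $\max v\leq6pBL$, with the following property. If the system has a solution, then $\chi=0$. Otherwise, $\chi\geq n/2$.
\end{lemma}

Consequently, an algorithm whose error satisfies $\epsilon\max v<n/2$ decides the system: there is a solution exactly when its output needs subsidies below $n/2$. We prove the lemma in Sections~\ref{sec:red}--\ref{sec:upper}, and then we encode cliques and formulas as grid systems.

\subsection{The reduction}\label{sec:red}
Put $K=BL$ and $H=pL+1$. For a column $j$, let $D_j\leq pL$ be the sum of the sizes of its cells. For a cell $z$, define
\[w_z^+=w_z,\qquad t_z^+=t_z,\qquad w_z^-=B-w_z,\qquad t_z^-=Bd_z-t_z.\]
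Note that $0\leq t_z^\pm\leq K$.

The instance has a {\em leader}, a {\em column agent} $j$ for every column $j$, and two {\em row agents} $i^+$ and $i^-$ for every row $i$. The remaining $n-3pR-1\geq n/2$ agents are {\em idle}. The items are the tokens, together with one {\em anchor} for each non-idle agent. The leader's anchor is called $\Lambda$. All values are zero except the following.

\begin{center}
\begin{tabular}{l|l|l}
agent & item & value\\\hline
leader & $\Lambda$ & $1$\\\hline
column agent $j$ & her own anchor & $H$\\
 & $\Lambda$ & $H+D_j$\\
 & each token in $F_j$ & $1$\\\hline
row agent $i^\pm$ & her own anchor & $K$\\
 & the anchor of agent $j$, for each cell $z=(i,j)$ of row $i$ & $K-t_z^\pm$\\
 & each token $g\in F_z$, for each cell $z$ of row $i$ & $w_z^\pm(g)$
\end{tabular}
\end{center}

The last line is unambiguous by (G1). A column agent has total value at most $4pL+2$, and a row agent has total value at most $(2p+1)K$. Hence $\max v\leq6pBL$.

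\subsection{Lower bound on the subsidies}
Suppose that some envy-freeable allocation $X$ has $\Sub(X)<n/2$. We show that the grid system has a solution.

By Theorem~\ref{thm:hs}, the cheapest payments for $X$ are integers. An idle agent must be paid at least as much as anybody else, so one positive payment would force a total of at least $n/2$. Hence all payments are zero, and $X$ is envy-free.

\begin{claim}\label{cl:columns}
Every column agent $j$ gets her anchor and exactly $D_j$ tokens, all from $F_j$. No other agent gets a token.
\end{claim}
\begin{proof}
The leader gets $\Lambda$, since she would otherwise envy its owner. Agent $j$ therefore needs value at least $H+D_j$ without $\Lambda$. The tokens are worth at most $pL<H$ to her. So she gets her anchor and at least $D_j$ tokens from $F_j$. By (G2), $\sum_jD_j=|G|$, and these requirements use up all tokens.
\end{proof}

For each cell $z$ in column $j$, let $S_z=X_j\cap F_z$. By Claim~\ref{cl:columns} and (G1), these sets partition $G$.

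\begin{claim}
Every cell $z$ satisfies $|S_z|=d_z$ and $w_z(S_z)=t_z$.
\end{claim}
\begin{proof}
Let $z=(i,j)$. By Claim~\ref{cl:columns}, agent $i^\pm$ has no token and no anchor of a column agent, so her value is at most $K$. She values $X_j$ at no less than $K-t_z^\pm+w_z^\pm(S_z)$. As neither row agent envies $j$,
\begin{equation}\label{eq:two}
w_z(S_z)\leq t_z\qquad\text{and}\qquad B|S_z|-w_z(S_z)\leq Bd_z-t_z.
\end{equation}
Adding these gives $|S_z|\leq d_z$. Summed over the cells of column $j$, both sides equal $D_j$. Hence $|S_z|=d_z$ for every cell, and (\ref{eq:two}) then gives $w_z(S_z)=t_z$.
\end{proof}

Thus the sets $S_z$ form a solution.

\subsection{An allocation without subsidies}\label{sec:upper}
Conversely, let $(S_z)$ be a solution. Give every non-idle agent her anchor. In addition, give agent $j$ the sets $S_z$ of all cells in column $j$.

The leader and the idle agents envy nobody. A column agent $j$ has value $H+D_j$. The leader's bundle is worth the same to her, and every other bundle is worth at most $pL$.

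A row agent $i^\pm$ has value $K$. If column $j$ meets row $i$ in cell $z$, then by (G1) she values the bundle of agent $j$ at $K-t_z^\pm+w_z^\pm(S_z)=K$. If column $j$ lies in another block, then by (G3) she values that bundle at no more than $B|F_i\cap F_j|\leq K$. The bundles of all other agents are worthless to her.

So the allocation is envy-free and $\chi=0$. This completes the proof of Lemma~\ref{lem:grid}.

\subsection{Encoding cliques}
We now prove Theorem~\ref{thm:clique}. Take a graph on the vertices $1,\dots,\nu$ and an integer $k$ with $2\leq k\leq\nu$. We may assume that $k=p^2$. Indeed, we can add vertices adjacent to all others and raise $k$ accordingly, which increases $k$ and $\nu$ by a constant factor at most.

Introduce variables $x_1,\dots,x_k$ and $y_1,\dots,y_k$ that range over the vertices. Call the combination $(x_r=a,\ y_{r'}=b)$ {\em forbidden} in two cases: if $r=r'$ and $a\neq b$, or if $r\neq r'$ and $a,b$ are equal or non-adjacent. The graph has a $k$-clique if and only if some assignment avoids all forbidden combinations.

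Create one token for each forbidden combination. For a variable $u$ and a vertex $a$, let $T(u,a)$ be the set of tokens whose combination includes $u=a$. This set has at most $D=k\nu$ elements. Add fresh tokens to it until it has exactly $D$. Also create a fresh {\em selector} token $e(u,a)$.

Each variable $u$ gets a cell with
\[F_u=\bigcup_{a=1}^{\nu}\bigl(T(u,a)\cup\{e(u,a)\}\bigr),\qquad d_u=D+1.\]
In this cell, we say that $e(u,a)$ and the tokens of $T(u,a)$ have {\em label} $a$. Let
\[Q=(D+1)D\nu+1,\qquad P(a)=1+Qa+Q^2a^2,\qquad W=D\cdot P(\nu).\]
The tokens of $T(u,a)$ have weight $W+P(a)$, and the selector $e(u,a)$ has weight $W-D\cdot P(a)$. All weights lie between $0$ and $B=2W$. The target is $t_u=(D+1)W$.

\begin{claim}\label{cl:convex}
A set $S\subseteq F_u$ has size $d_u$ and weight $t_u$ if and only if $S=T(u,a)\cup\{e(u,a)\}$ for some vertex $a$.
\end{claim}
\begin{proof}
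Sets of this form have the right size and weight. Conversely, suppose that $S$ does. For $\ell=0,1,2$, let $\sigma_\ell$ be the sum of the $\ell$-th powers of the labels of the non-selectors in $S$, minus $D$ times the corresponding sum for the selectors in $S$. The weight condition reads
\[\sigma_0+Q\sigma_1+Q^2\sigma_2=0.\]
As $|S|=D+1$, the integers $|\sigma_0|$ and $|\sigma_1|$ are smaller than $Q$. Hence $\sigma_0=\sigma_1=\sigma_2=0$.

From $\sigma_0=0$ and $|S|=D+1$, the set $S$ contains exactly one selector, say $e(u,a)$. If the other tokens have labels $a_1,\dots,a_D$, then
\[\sum_{r=1}^D(a_r-a)^2=\sigma_2-2a\sigma_1=0.\]
So these $D$ tokens lie in $T(u,a)$, and they exhaust it.
\end{proof}

Place the cells of $x_1,\dots,x_k$ in one block and those of $y_1,\dots,y_k$ in a second block. A third block has a single non-empty cell, which collects the unused tokens. Its set is $G$, its weights and target are zero, and its size is $|G|-2k(D+1)$. This size is non-negative, because the first block alone contains $k\nu(D+1)$ tokens. Properties (G1)--(G3) hold with $R=3$ and $L=|G|\leq2k\nu(D+1)$.

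By Claim~\ref{cl:convex}, a solution amounts to choosing a vertex $a_u$ for every variable $u$ so that the sets $T(u,a_u)$ are pairwise disjoint. Two of these sets intersect exactly when the choices form a forbidden combination. So the system has a solution if and only if the graph has a $k$-clique.

Apply Lemma~\ref{lem:grid} with $n=18p+2$, and let $\epsilon=1/(BL)$. Then $\epsilon\max v\leq6p<n/2$, so error $\epsilon$ suffices to decide whether the clique exists. The quantities $m$, $1/\epsilon$ and $|I|$ are bounded by a polynomial in $\nu$ whose degree does not depend on $k$, and $n^2=\Theta(k)$. A running time of $f(n)(m/\epsilon)^{o(n^2)}|I|^{O(1)}$ would therefore decide the clique problem in time $f'(k)\nu^{o(k)}$ for some function $f'$. This proves Theorem~\ref{thm:clique}.

\subsection{Encoding formulas}
To tolerate a large error, we need $\max v$ to be small. We therefore build grid systems in which $B$ and $L$ are constants.

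\begin{lemma}\label{lem:sat}
There is a constant $c\geq1$ with the following property. Given a 3SAT formula with $s\geq1$ clauses and an integer $n\geq c\sqrt s$, one can construct, in time polynomial in $n$ and $s$, an instance with $n$ agents and $\max v\leq c(1+s/n)$. If the formula is satisfiable, then $\chi=0$. Otherwise, $\chi\geq n/2$.
\end{lemma}
\begin{proof}
We begin with two standard transformations \citep{T84,S78}. First, give every occurrence of a variable its own copy, and link the copies by a cycle of implications. Each variable now lies in at most three clauses. Second, repeat literals so that each clause has the form $\ell_1\vee\ell_2\vee\ell_3$, and replace it by the constraints
\[E(\neg\ell_1,\xi_1,\xi_2),\qquad E(\ell_2,\xi_2,\xi_3),\qquad E(\neg\ell_3,\xi_3,\xi_4).\]
Here $\xi_1,\dots,\xi_4$ are fresh variables, and $E$ requires exactly one of its arguments to be true. The fresh variables can be set so that all three constraints hold if and only if the clause is true.

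Call the resulting variables and constraints {\em nodes}. A variable and a constraint that contains it are {\em neighbors}. Every constraint has three distinct neighbors, and every variable has between one and nine. There are at most $s'=O(s)$ nodes of each kind.

\medskip\noindent{\em The cells.} For every variable $x$ and neighboring constraint $C$, create two tokens $g(x,C,0)$ and $g(x,C,1)$. Each node $z$ gets a cell. The set $F_z$ consists of the tokens that mention $z$, and $d_z$ is the number of neighbors of $z$. Thus $|F_z|\leq18$, and (G2) holds.

We give each node a list of {\em tests}, which are subsets of $F_z$.
\begin{itemize}
\item A variable $x$ has the test $\{g(x,C,0),g(x,C',1)\}$ for all neighbors $C$ and $C'$, including $C=C'$.
\item A constraint $C$ has the test $\{g(x,C,0),g(x,C,1)\}$ for each neighbor $x$. It has one more test, formed by the three tokens $g(x,C,b)$ for which $x=b$ makes the literal of $x$ in $C$ true.
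\end{itemize}
A node has at most $81$ tests $Y_0,Y_1,\dots$, each with at most three tokens. Define
\[w_z(g)=\sum_{r:\,g\in Y_r}4^r,\qquad t_z=\sum_r4^r,\qquad B=4^{81}.\]
Then $w_z(S)=\sum_r4^r|S\cap Y_r|$. By the uniqueness of base-$4$ expansions, $w_z(S)=t_z$ if and only if $S$ contains exactly one token of each test.

For a variable $x$, this means that $S$ consists of all its tokens with bit $0$, or of all its tokens with bit $1$. Indeed, if $S$ has a token with bit $0$, then it has none with bit $1$, and hence all those with bit $0$. If it has no token with bit $0$, it has all those with bit $1$.

In a solution, therefore, each variable $x$ leaves the tokens $g(x,C,\alpha(x))$ to its neighbors, for a single bit $\alpha(x)$. The last test of each constraint shows that $\alpha$ satisfies it. Conversely, a satisfying assignment $\alpha$ gives a solution, in which $C$ receives $g(x,C,\alpha(x))$ and $x$ receives $g(x,C,1-\alpha(x))$.

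\medskip\noindent{\em The layout.} Let $q=\lceil24s'/n\rceil$ and $p=82q$. Divide the nodes of each kind into at most $\lceil s'/q\rceil$ columns, with at most $q$ nodes each. Group the columns into blocks of $p$ columns, keeping the two kinds in separate blocks and adding empty columns when needed. Nodes of the same kind share no token, so (G1) holds.

It remains to choose the rows. Say that two nodes of the same kind {\em conflict} if they lie in the same column, or if some column contains a neighbor of each. A node conflicts with at most $(q-1)+9\cdot q\cdot9<p$ others. We can thus greedily color the nodes with $p$ colors so that conflicting nodes get different colors. A node's color determines its row within its block. No two nodes occupy the same position, and unused positions hold empty cells.

We claim that (G3) holds with $L=18$. If row $i$ and column $j$ hold nodes of the same kind, they share only the tokens of a common node, and there is at most one such node. Otherwise, every token in $F_i\cap F_j$ belongs to a node of row $i$ that has a neighbor in column $j$. By the coloring, there is again at most one such node.

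\medskip\noindent{\em The parameters.} We have $pR\leq2(\lceil s'/q\rceil+p)\leq2s'/q+166q$. Hence
\[6pR+2\leq\frac n2+996q+2.\]
As $q=O(1+s/n)$, the right-hand side is at most $n$ whenever $n\geq c\sqrt s$ and $c$ is large enough. Lemma~\ref{lem:grid} now gives the required instance, with $\max v\leq6pBL=O(1+s/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sat}]
We may assume that $\zeta<1$. Given a formula with $s$ clauses, put $c'=\max\{c,4\kappa c\}$ and $n=\lceil c's^{1/(2-\beta)}\rceil$. Then $n\geq c\sqrt s$ and $s\leq n^{2-\beta}/c'$. For all sufficiently large $s$, the instance of Lemma~\ref{lem:sat} satisfies
\[\kappa n^\beta\max v\leq\kappa c\left(n^\beta+\frac{n}{c'}\right)\leq\kappa cn^\beta+\frac n4<\frac n2.\]
An algorithm as in the statement would therefore decide satisfiability in time $2^{O(s^{1-\zeta/(2-\beta)})}$, contradicting SH.
\end{proof}

Together, our upper and lower bounds locate the number of agents at which polynomial-time approximation stops being possible.

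\begin{corollary}\label{cor:threshold}
Fix $\epsilon,\zeta>0$. Error $\epsilon$ is achievable in polynomial time on instances with $n=O(\sqrt{\log m/\log\log m})$. Under SH, it is not achievable in polynomial time on instances with $n\leq(\log_2m)^{1/2+\zeta}$.
\end{corollary}
\begin{proof}
For fixed $\epsilon$, Theorem~\ref{thm:alg} gives running time $2^{O(n^2\log n)}|I|^{O(1)}$, which proves the first part. For the second, take any instance and add $2^{\lceil n^{2/(1+2\zeta)}\rceil}$ items that nobody values. This changes neither $\chi$ nor $\max v$, and the new instance satisfies the bound on $n$. A polynomial-time algorithm for it would handle the original instance in time $2^{O(n^{2/(1+2\zeta)})}|I|^{O(1)}$. This contradicts Theorem~\ref{thm:sat} with $\beta=0$.
\end{proof}

\section{Concluding remarks}\label{sec:open}
Under the clique assumption, the best exponent of $m/\epsilon$ for SMEF is of order $n^2$, in the sense that it cannot be $o(n^2)$. We have not determined the leading constant, and our reduction loses a large constant factor. Similarly, SH cannot distinguish running times whose exponents differ by a factor of $n^{o(1)}$. It is open whether the time $2^{O(n^2\log n)}$ for constant error can be lowered to $2^{O(n^2)}$.

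\citet{CI21} also consider guarantees of the form $\chi+\rho\sumv v$. Our bounds carry over with $\rho=\epsilon/n$. Theorem~\ref{thm:alg} is already stated in this form, and the lower bounds transfer because $\sumv v\leq n\max v$. Thus, under SH and for fixed $\alpha\in(0,1]$, the optimal running time for $\rho=n^{-\alpha}$ is $2^{n^{1+\alpha\pm o(1)}}$, up to a polynomial factor.

Finally, our reductions have consequences for allocation without money. They produce polynomially bounded integer values, and they separate $\chi=0$ from $\chi>0$. Hence, even with values written in unary, the existence of an envy-free allocation of all items cannot be decided in time $f(n)|I|^{o(n^2)}$ under the clique assumption. Under SH, it cannot be decided in time $2^{O(n^{2-\zeta})}|I|^{O(1)}$ for any $\zeta>0$.

\end{document}
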